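# THREE, FIVE, SEVEN: SHARP ADAPTIVITY GAPS FOR THE MAXIMUM ERROR OF BINARY CLASSIFIER AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much does an audit lose by choosing all its items before seeing a label? We answer this for the expected maximum error over a frozen library of binary classifier comparisons, with worst-case labels and with biased estimators allowed. Fix an integer $k\ge1$. Every adaptive audit with expected budget $B\ge 1$ is matched, within any error factor above $2k+1$, by independent inclusion of $O(B^{1+1/k})$ items and a linear estimator. The constant does not depend on the pool or the library. We construct libraries showing that both the factor and the exponent are optimal, even among dependent designs with nonlinear estimators. Thus, for $\alpha>0$ with $1/\alpha$ not an integer, the worst ratio of nonadaptive risk at budget $B^{1+\alpha}$ to adaptive risk at budget $B$ converges to exactly $2\lceil1/\alpha\rceil+1$. A second round can therefore save polynomially many labels at every fixed error factor, and superpolynomially many at factors below three. With $M$ comparisons, $O(B(\log 3M)^{1/(k+1)})$ labels also suffice for factors above $2k+1$, and this exponent is optimal too. The extremal libraries are exponentially large, and the upper bound is an existence result.

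## 1 INTRODUCTION

An audit compares several frozen candidates with a reference by labeling part of an evaluation pool. Anonymous (n.d.) shows that such an audit can be optimized before any label is observed. Independent inclusion with Horvitz–Thompson weights minimizes the largest coordinate variance among nonadaptive, design-unbiased audits with a given expected budget. That paper records three limits of its theorem: the estimator must be unbiased, acquisition cannot react to labels, and the loss is not the expected maximum error. We lift all three restrictions and ask how far an audit planned before labels can then be from optimal.

One might expect adaptivity to be of little use here. Every label vector is possible, so an observed label rules out nothing about an unobserved one. There is no sparsity assumption to exploit and no promise that any candidate is accurate.

Our first contribution shows that this expectation is wrong. For each $k\ge1$ we construct libraries on which a two-round audit reads about $Q^{k-1}$ labels, while every nonadaptive audit with somewhat fewer than $Q^k$ labels has nearly $2k+1$ times its risk. The mechanism is specific to simultaneous estimation. If the labels make one part of a comparison hard to estimate, they also reveal where its later parts lie. A second round measures those parts, so that errors do not accumulate.

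Our second contribution shows that no library does worse. From an arbitrary adaptive audit we extract a single vector of inclusion probabilities. Linear programming duality expresses the best linear risk under this design through a random label signal. Running the adaptive audit on that signal reduces its energy at a cost of twice the adaptive risk. After $k$ reductions, the remainder costs one further unit. This gives the same factor $2k+1$.

The results concern worst cases over libraries and labels. They do not predict gains on a particular data set. We first place the results among earlier work, then state the two theorems, describe the extremal libraries, and derive the resulting trade-off. Appendix A contains complete proofs.

## 2 RELATED WORK

**Minimax audits.** The closest work is Anonymous (n.d.), whose finite-pool model we adopt. Aronow & Lopatto (2026) prove unbiased minimaxity of independent sampling for one bounded total. Both use the estimator of Horvitz & Thompson (1952) and compare only nonadaptive designs. Tao (2026) shows that outcome feedback has no minimax value in a symmetric model with one Bernoulli mean. Hu et al. (2022) relate passive estimation against a class of test functions to dual metric entropy. We know of no earlier determination of the adaptivity gap studied here.

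**The adaption problem.** For deterministic linear problems on symmetric convex sets, adaptivity improves the error by at most a factor of two. For randomized algorithms, Heinrich (2023) obtained polynomial gaps using function values on $L_p$ balls with finite $p$. Kunsch et al. (2023) and Kunsch & Wnuk (2024) obtained polynomial gaps using general linear measurements. Krieg et al. (2024) bound the possible gain for such measurements and single out function values as an open direction. Our setting is function values on the cube, with error in the maximum norm. Maiti et al. (2026) prove a polynomial separation for the different task of identifying a good arm in a linear bandit.

**Tools.** The lower bound uses small-bias sets and limited independence (Naor & Naor, 1993). Following pointers is a familiar source of adaptivity gaps in property testing (Raskhodnikova & Smith, 2006). The upper bound uses a domination argument in the style of Pietsch (1967), the imaginary part of a complex product as in Salem & Zygmund (1947), and the information bound for subgaussian variables used by Russo & Zou (2016). Superposing many weak signals was suggested by the entropy arguments of Gilmer (2022) and Brakensiek & Guruswami (2024). None of these devices is ours.

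## 3 METHOD: THE VALUE OF A SECOND ROUND AND ITS LIMIT

### 3.1 THE SIMULTANEOUS FINITE-POOL EXPERIMENT

A *library* consists of binary predictions $f_0,\dots,f_M$ on $N$ items, with reference $f_0$. Encode the unknown label $y_i\in\{0,1\}$ by $s_i=1-2y_i$, which we also call the label. The vector of zero–one risk differences is

$$\Delta=As,\qquad A_{ji}=(f_{ji}-f_{0i})/N .$$

An *audit* draws a random seed, reads labels sequentially, and returns $T\in\mathbb R^M$. Its choices and output may depend on the seed and on the labels already read. It has *budget* $B$ if, for every $s$, it reads at most $B$ distinct labels in expectation. Its *risk* is

$$\max_{s\in\{-1,1\}^N}\mathbb E\|T-As\|_\infty .$$

An audit is *nonadaptive* if the set it reads depends only on the seed. A *two-round* audit reads a second set chosen after seeing the first. Write $e^{\rm ad}(A,B)$ for the infimum of the risk over all audits with budget $B$, and $e^{\rm na}(A,B)$ for the infimum over nonadaptive ones. Throughout, $R_i$ indicates that item $i$ is read, $\circ$ denotes the coordinatewise product, and $C$ denotes a sufficiently large absolute constant.

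### 3.2 A LOWER BOUND FOR EVERY NONADAPTIVE AUDIT

**Theorem 1** (Separation by any odd factor). *Let $k\ge1$ and $Q\ge2$ be integers, let $0<\gamma<1$, and put $F=C(k\log(2Q)/\gamma)^C$. There are a library with $\log(3M)\le FQ^k$ and a number $\varepsilon>0$ such that:*

*(a) a two-round audit that never reads more than $FQ^{k-1}$ labels has risk at most $\varepsilon$;*

*(b) every nonadaptive audit with budget $Q^k/F$ has risk at least $(1-\gamma)(2k+1)\varepsilon$.*

Each comparison in this library has $k$ parts ranging over $[-1,1]$ and a last part ranging over $[-\frac12,\frac12]$, apart from easily estimated means. A nonadaptive sample cannot determine the common sign of these parts, so its error is nearly $k+\frac12$. In two rounds, the first part that can be large is confined to an interval of length about one, and all later parts are measured. The error is then about $\frac12$. Section 4 gives the construction, and Appendices A.1–A.3 analyze it.

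### 3.3 A MATCHING DESIGN FIXED BEFORE LABELS

**Theorem 2** (Independent inclusion attains the odd factors). *Let $A$ be any real $M\times N$ matrix, and suppose some audit has budget $B\ge1$ and risk $\varepsilon$. For every integer $k\ge0$ and every $0<\gamma\le1$, there are probabilities $\pi_i$ and a matrix $G$ with*

$$\sum_i\pi_i\le C\gamma^{-11}(k+1)^4\,B\,\min\{B^{1/k},(\log 3M)^{1/(k+1)}\}\tag{1}$$

*such that independent inclusions $R_i\sim\mathrm{Bernoulli}(\pi_i)$ and the estimator $T=G(R\circ s)$ have risk at most $(1+\gamma)(2k+1)\varepsilon$. For $k=0$, the first term of the minimum is omitted.*

The difficulty is that an adaptive audit has no fixed inclusion probabilities. Once it notices a signal, it can concentrate its queries there. We prevent this by placing the signal on a random background built from many other signals. The information collected about any signal $x$ is then at most $\sum_ip_ix_i^2$, for one vector $p$ of total mass $O_{k,\gamma}(B)$. Averaging two runs with opposite backgrounds recovers a multiple of $x$ in expectation. The design is $\pi_i=\min\{1,\Lambda p_i\}$ for a suitable $\Lambda$. Appendices A.4–A.8 give the proof.

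## 4 LIBRARY DESIGN

Fix $k,Q,\gamma$ as in Theorem 1 and set $\eta=\gamma/(21k)$. A quantity is *moderate* if it is bounded by a fixed polynomial in $k\log(2Q)/\gamma$. In this section and in Appendices A.1–A.3, inner products are averages over coordinates.

**Blocks and routes.** There are $k+1$ levels. Level $l$ has $Q^{l-1}$ blocks and a size parameter $D_l=Q^{k+1-l}$. A *route* $\rho=(\rho_1,\dots,\rho_{k+1})$ selects one block on each level.

**A code.** Put $r=\lceil k\log_2Q\rceil$. For a moderate $g$, fix a subgroup $\mathcal C$ of $\{-1,1\}^g$ such that:

- (C1) every sign assignment to at most $r$ coordinates extends to a word of $\mathcal C$;
- (C2) the coordinates of every word have average at least $-\eta$.

**Keys and signatures.** A *key* on level $l\le k$ is a pair $\kappa=(\rho,\zeta)$ consisting of a route and a shift vector $\zeta\in\mathbb Z_{D_l}^g$. For a moderate $L$, give each key a *signature* $\varphi_\kappa\in\{-1,1\}^L$ so that distinct keys on a level satisfy

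$$|\langle\varphi_\kappa,\varphi_{\kappa'}\rangle|\le\eta^2/2.\tag{2}$$

Appendix A.1 shows that the code and the signatures exist.

**Patterns.** A block on level $l\le k$ has *cells* $(v,x,y)\in[g]\times\mathbb Z_{D_l}\times[L]$. A key partitions them into $D_l$ *groups*, where group $x$ consists of the cells $(v,x+\zeta_v,y)$. A key and a choice $w=(w_x)\in\mathcal C^{D_l}$ of one word per group define the *pattern*

$$t_{\kappa,w}(v,x+\zeta_v,y)=w_x(v)\,\varphi_\kappa(y).$$

**Items and classifiers.** Let $H=2gLQ^k$. Each cell on level $l\le k$ holds $H/(gD_lL)$ items of *type* $+1$ and equally many of type $-1$. Each block on level $k+1$ holds $H/2$ items.

The reference predicts zero everywhere. There is one candidate for each route $\rho$ and each choice of patterns $t_1,\dots,t_k$, one per level, whose keys all have route $\rho$. In each cell of block $\rho_l$, this candidate predicts one on the items whose type is the value of $t_l$ there. It also predicts one throughout $\rho_{k+1}$, and zero elsewhere.

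Given labels, let $m_\mathsf b$ be the mean label in block $\mathsf b$. For blocks on levels at most $k$, let $u_\mathsf b$ assign to each cell the mean of type times label. Both take values in $[-1,1]$. The candidate's risk difference satisfies

$$\frac NH\Delta_j=\sum_{l=1}^k\big(m_{\rho_l}+\langle t_l,u_{\rho_l}\rangle\big)+\tfrac12m_{\rho_{k+1}}.\tag{3}$$

## 5 RESULTS

Let $\Gamma(B,B')$ be the least $c\in[0,\infty]$ such that $e^{\rm na}(A,B')\le c\,e^{\rm ad}(A,B)$ for every library.

**Corollary 3** (The trade-off between labels and error).

*(i) If $\alpha>0$ and $1/\alpha$ is not an integer, then*
$$\lim_{B\to\infty}\Gamma(B,B^{1+\alpha})=2\lceil1/\alpha\rceil+1.$$

*(ii) For some absolute $c_0>0$, $\Gamma(B,\exp(B^{c_0}))\to3$ as $B\to\infty$.*

*(iii) For each fixed $a>4$, $\Gamma(B,B\log^aB)=\Theta(\log B/\log\log B)$.*

*(iv) If $k\ge1$ and $0\le\alpha<1/k$, then no constant multiple of $B(\log3M)^\alpha$ nonadaptive labels guarantees an error factor below $2k+1$ for all libraries and budgets.*

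**The exponent changes only at odd integers.** Tolerating an error factor of 4.9 requires the same power of $B$ as tolerating 3.1. Table 1 lists the steps.

Table 1: Nonadaptive budgets that match an adaptive budget $B$ within a fixed factor $c$, up to constants depending on $c$. Either budget suffices, and no displayed exponent of $B$ in the middle column or of $\log 3M$ in the last can be lowered.

| Error factor | In terms of $B$ alone | Using the library size |
|---|---|---|
| $1<c<3$ | no polynomial suffices | $B\log 3M$ |
| $3<c<5$ | $B^2$ | $B(\log 3M)^{1/2}$ |
| $5<c<7$ | $B^{3/2}$ | $B(\log 3M)^{1/3}$ |
| $2k+1<c<2k+3$, $k\ge1$ | $B^{1+1/k}$ | $B(\log 3M)^{1/(k+1)}$ |

**Simple audits attain both sides.** The lower bound uses only two rounds and a hard cap, and it applies to every nonadaptive design and estimator. The upper bound uses only independent inclusion and a linear estimator, and it competes with any number of rounds. Further rounds, dependent designs and nonlinear estimators therefore leave the table unchanged.

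## 6 DISCUSSION

The separation survives a requirement of unbiasedness. Given an audit $T$, draw an independent $\xi\sim\mathrm{Bernoulli}(1/N)$, take a census if $\xi=1$, and return $T+N\xi(\Delta-T)$. This estimator is unbiased for every labeling and costs at most one more expected label. Its error is $|1-N\xi|$ times the original error, so its risk at most doubles. Unbiased two-round audits thus beat all nonadaptive audits by a factor of nearly $k+\frac12$ at the budgets of Theorem 1. This is consistent with Anonymous (n.d.), whose theorem uses another loss and excludes adaptive acquisition.

Both theorems also hold for real inputs $s\in[-1,1]^N$. The two-round audit uses only boundedness of the labels. The expected error of a linear estimator is convex in $s$, so it is largest at a vertex. Corollary 3 therefore also describes the power of adaption for randomized approximation of operators $\ell_\infty^N\to\ell_\infty^M$ from coordinate values.

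## 7 LIMITATIONS

The extremal libraries have exponentially many candidates. Some such growth is necessary, because Theorem 2 with $k=0$ limits the label saving to $O_\gamma(\log 3M)$ at error factor $1+\gamma$.

The design in Theorem 2 comes from a minimax argument, and $G$ solves an exponentially large linear program. We give no efficient algorithm and have not optimized the constants.

We do not determine the limit in Corollary 3(i) when $1/\alpha$ is an integer, or the gap at exactly equal budgets. The results do not cover multiclass labels or the largest coordinatewise mean squared error.

## 8 CONCLUSION

Under expected maximum error, fixing an audit before labels has a sharp worst-case price. For fixed $k\ge1$, a budget of order $B^{1+1/k}$ achieves every error factor above $2k+1$. With a smaller power of $B$, the factor rises to at least $2k+3$ in the limit. Independent inclusion with a linear estimator attains this trade-off, and two-round audits show that it cannot be improved.

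## AI USE DISCLOSURE

An AI assistant wrote this manuscript, including its proofs. It has not been independently verified.

## REFERENCES

Anonymous. Before labels: Minimax audits and exact inference for binary classifier comparisons. Research manuscript, n.d.

P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

J. Brakensiek and V. Guruswami. Redundancy is all you need. arXiv:2411.03451, 2024.

J. Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055, 2022.

S. Heinrich. Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471, 2023.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

L. Hu, C. Peale, and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536, 2022.

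D. Krieg, E. Novak, and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

R. J. Kunsch, E. Novak, and M. Wnuk. Randomized approximation of summable sequences – adaptive and non-adaptive. arXiv:2308.01705, 2023.

R. J. Kunsch and M. Wnuk. Uniform approximation of vectors using adaptive randomized information. arXiv:2408.01098, 2024.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22:838–856, 1993.

A. Pietsch. Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Mathematica*, 28:333–353, 1967.

S. Raskhodnikova and A. Smith. A note on adaptivity in testing properties of bounded degree graphs. ECCC TR06-089, 2006.

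D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

R. Salem and A. Zygmund. On lacunary trigonometric series. *Proceedings of the National Academy of Sciences*, 33:333–338, 1947.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

S. Tao. The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252, 2026.

## A COMPLETE PROOFS

Sections A.1–A.3 prove Theorem 1 in the notation of Section 4. Sections A.4–A.8 prove Theorem 2 and are independent of them.

### A.1 THE CODE AND THE SIGNATURES

Take $g=\lceil C(r/\eta)^3\rceil$ and $d=\lceil\log_2(4(g+1)^r)\rceil$. Draw independent uniform vectors $b_1,\dots,b_g\in\mathbb F_2^d$, and let $\mathcal C$ consist of the words $((-1)^{\xi\cdot b_v})_{v\le g}$ for $\xi\in\mathbb F_2^d$.

The probability that some nonempty set of at most $r$ of these vectors sums to zero is at most $(g+1)^r2^{-d}\le1/4$. Otherwise any $r$ of them are linearly independent, which gives (C1). Each $\xi\ne0$ yields independent uniform signs. By Hoeffding's inequality, (C2) therefore fails with probability at most $2^de^{-\eta^2g/2}<1/2$. Some outcome has both properties.

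Let $K$ be the largest number of keys on a level. Then $\log K\le(k^2+gk)\log Q$ is moderate. Independent uniform signatures violate (2) with probability at most $2K^2e^{-\eta^4L/8}$, which is below one for a moderate $L$.

A block on level $l$ has at most $K2^{gD_l}$ patterns. Hence $\log(3M)\le FQ^k$.

### A.2 THE TWO-ROUND AUDIT

**Two structural facts.** Fix a block on level $l\le k$, with cell function $u$. For each key define

$$u_\kappa(v,x)=\langle\varphi_\kappa,u(v,x,\cdot)\rangle,\qquad \mu_\kappa=\operatorname*{avg}_{v,x}|u_\kappa(v,x)|.$$

Every pattern with key $\kappa$ satisfies $|\langle t_{\kappa,w},u\rangle|\le\mu_\kappa$.

First, at most $2/\eta^2$ keys have $\mu_\kappa\ge\eta$. Indeed, take $J$ such keys. By (2), the Gram matrix of their signatures has norm at most $1+J\eta^2/2$. Consequently

$$J\eta^2\le\operatorname*{avg}_{v,x}\sum_\kappa u_\kappa(v,x)^2\le1+J\eta^2/2 .$$

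Second, for a fixed key, the values $\langle t_{\kappa,w},u\rangle$ lie in an interval of length at most $1+\eta$. The product of two words is a word, so (C2) gives

$$|\langle t_{\kappa,w}-t_{\kappa,w'},u\rangle|\le\operatorname*{avg}_{x,v}\big(1-w_x(v)w'_x(v)\big)\le1+\eta .$$

Let $c_\kappa$ be the midpoint of the largest and smallest of these values. The words are chosen separately in each group, so

$$c_\kappa=\operatorname*{avg}_x\psi\big((u_\kappa(v,x+\zeta_v))_{v\le g}\big),\qquad
\psi(z)=\tfrac12\Big(\max_{w\in\mathcal C}\langle w,z\rangle+\min_{w\in\mathcal C}\langle w,z\rangle\Big).$$

Note that $|\psi(z)-\psi(z')|\le\operatorname{avg}_v|z_v-z'_v|$.

**Four sampling routines.** Let $S\ge4/\eta^2$ be an integer. All sampling is uniform, with replacement and fresh randomness.

Draw an item from the cells $(v,x,\cdot)$ and multiply its label by its type and by $\varphi_\kappa(y)$. The result has mean $u_\kappa(v,x)$. An average of $S$ such draws has mean absolute error at most $S^{-1/2}\le\eta/2$, and the same draws serve every key. We use these routines within a block.

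1. Estimate its mean label from $S$ items.
2. Estimate all $\mu_\kappa$ from $S$ random pairs $(v,x)$, with $S$ items for each pair.
3. For one given key, estimate $c_\kappa$ from $S$ random groups, with $S$ items for each of the $g$ pairs $(v,x+\zeta_v)$ in a group.
4. Estimate $\langle t,u\rangle$ for all patterns from $SgD_l$ items, by averaging label times type times $t$.

All estimates lie in $[-1,1]$. Routines 2 and 3 substitute the estimates of $u_\kappa$ into the defining formulas, so their bias is at most $\eta/2$. Routines 1 and 4 are unbiased.

By Hoeffding's inequality and a union bound, a call makes some error larger than $\eta$ with probability at most $2Ke^{-S\eta^2/8}$. For routine 4, this uses $2^{gD_l}e^{-SgD_l\eta^2/2}\le e^{-S\eta^2/8}$.

**The rounds.** In round one, run routines 1 and 2 on every block on levels $1,\dots,k$. In each block, *list* the keys whose estimated $\mu_\kappa$ is at least $2\eta$, keeping at most $2/\eta^2$ of them.

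In round two, do the following for each key $(\rho,\zeta)$ listed in a block on level $l$:

- run routine 3 for that key in that block;
- run routine 4 on each of $\rho_{l+1},\dots,\rho_k$;
- run routine 1 on $\rho_{k+1}$.

There are at most $2Q^{k-1}(2+2(k+1)/\eta^2)$ calls. A moderate $S$ therefore makes all of them accurate with probability at least $1-\eta$.

A block on level $l$, with all the calls it triggers, costs a moderate multiple of $D_{l+1}$ labels. Since $Q^{l-1}D_{l+1}=Q^{k-1}$, the total never exceeds $FQ^{k-1}$.

**The estimate.** Suppose all calls are accurate. By the first structural fact, no list is truncated. Every unlisted key then has $\mu_\kappa\le3\eta$.

For a candidate, let $l^*$ be the first level $l$ whose key is listed in block $\rho_l$. Estimate the terms of (3) as follows.

- For $m_{\rho_l}$ with $l\le k$, use round one. Each error is at most $\eta$.
- For a pattern term with $l<l^*$, use zero. The error is at most $3\eta$.
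- For the pattern term with $l=l^*$, use the estimated midpoint. The error is at most $\frac12+\frac32\eta$.
- For later pattern terms and for $m_{\rho_{k+1}}$, use round two. These were estimated because the listed key has route $\rho$. Each error is at most $\eta$.

If no such level exists, use zero for all pattern terms and for $m_{\rho_{k+1}}$. The last term of (3) then contributes error at most $\frac12$.

In either case, the error in (3) is at most $\frac12+4k\eta$, simultaneously for all candidates. When some call is inaccurate, it is at most $4k+1$. This proves Theorem 1(a) with

$$\varepsilon=(\tfrac12+9k\eta)H/N .$$

### A.3 THE NONADAPTIVE LOWER BOUND

Consider a nonadaptive audit with budget $\eta^2Q^k$, which is at least $Q^k/F$.

**The prior.** Choose independently and uniformly a route $\rho$, shifts and words for every level $l\le k$, and a sign $\sigma$. These determine patterns $t_1,\dots,t_k$ and a candidate $j$. In block $\rho_l$, give each item the label $\sigma\cdot\text{type}\cdot t_l(\text{cell})$. Give label $\sigma$ to all of $\rho_{k+1}$, and label $+1$ to every other item. For $l\le k$ we then have $m_{\rho_l}=0$ and $u_{\rho_l}=\sigma t_l$. By (3),

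$$(N/H)(As)_j=\sigma(k+\tfrac12).$$

**A sparse sample.** Let $n_l$ be the number of items read in $\rho_l$. The sample is independent of the route, and $Q^{l-1}D_l=Q^k$. Hence

$$\mathbb E\sum_{l=1}^{k+1}n_l/D_l\le\eta^2 .$$

With probability at least $1-\eta$, we have $n_l\le\eta D_l$ for all $l$. In particular $n_{k+1}=0$, because $D_{k+1}=1$.

Condition on such a sample and route. Any $r+1$ items of $\rho_l$ with distinct first cell coordinates $v$ fall in one group with probability $D_l^{-r}$ over the shifts. Thus some group on level $l$ is sampled at more than $r$ values of $v$ with probability at most

$$n_l^{r+1}D_l^{-r}\le\eta D_l2^{-r}\le\eta .$$

Call the outcome *good* if all $n_l\le\eta D_l$ and no group on the route is sampled at more than $r$ values of $v$. This event depends only on the seed, route and shifts. Its probability is at least $1-(k+1)\eta$.

**An indistinguishable pair.** Fix a good seed, route and shifts. For each sampled group $x$ on each level, (C1) gives a word $e_x$ equal to $-1$ at every sampled value of $v$. For unsampled groups, let $e_x$ be the all-ones word. Apply on all levels the map

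$$(\sigma,(w_x))\longmapsto(-\sigma,(w_x\circ e_x)).$$

It is a bijection, so it preserves the conditional prior. It also preserves every observed label, and therefore the output $T$.

Let $s'$ be the image of $s$. At most an $\eta$ fraction of the groups on each level are sampled. For the candidate $j$ attached to $s$,

$$-\sigma\frac NH(As')_j=\tfrac12+\sum_{l=1}^k\operatorname*{avg}_{x,v}e_x(v)\ge\tfrac12+k(1-2\eta).$$

It follows that $\|T-As\|_\infty+\|T-As'\|_\infty\ge(2k+1)(1-\eta)H/N$. Averaging over the prior, the risk is at least

$$(k+\tfrac12)(1-3k\eta)\frac HN=(2k+1)\frac{1-3k\eta}{1+18k\eta}\,\varepsilon\ge(1-\gamma)(2k+1)\varepsilon .$$

This completes the proof of Theorem 1. ∎

### A.4 A DUAL WITNESS FOR LINEAR ESTIMATION

For nonnegative weights $\pi$, write $\langle u,x\rangle_\pi=\sum_i\pi_iu_ix_i$ and $\|x\|_\pi^2=\langle x,x\rangle_\pi$. From now on, unweighted inner products are ordinary sums.

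We use the minimax theorem in the following form (Sion, 1958). For a function that is continuous and affine in each variable on a product of two convex sets, one of them compact, the infimum and supremum may be exchanged.

Fix $\pi\in[0,1]^N$ and $b\ge1$. A *$b$-witness* is a pair $(t,X)$ of functions of a random variable $\omega$ with at most $2M$ values, such that:

- (W1) $t$ is a row of $A$ or its negative;
- (W2) $X\in[-1,1]^N$, and $X_i=0$ whenever $\pi_i=1$;
- (W3) $\mathbb E\exp\langle u,X\rangle_\pi\le\exp(b\|u\|_\pi^2)$ for all $u\in[-1,1]^N$.

Its *value* is $\mathbb E\langle t,X\rangle$.

**Lemma 4.** *There is a $1$-witness whose value is the least risk of an estimator $G(R\circ s)$ under independent inclusion with probabilities $\pi$.*

*Proof.* The least risk is attained, since it is the value of a finite linear program. Consider all joint laws of $(s,R,J,\sigma)$, with $J\in[M]$ and $\sigma=\pm1$, under which $R$ has the prescribed law and is independent of $s$. They form a compact polytope. The risk of $G$ is the maximum over this polytope of

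$$\mathbb E\,\sigma\,(As-G(R\circ s))_J .$$

The infimum of this expression over $G$ is $-\infty$ unless $\mathbb E[\sigma R\circ s\mid J]=0$. By the minimax theorem, some law satisfies this constraint and has $\mathbb E\,\sigma(As)_J$ equal to the least risk.

Let $\xi$ be an independent uniform sign. Set $\omega=(J,\xi)$, $t=\xi A_{J\cdot}$ and $X=\xi\,\mathbb E[\sigma s\mid J]$. The value, (W1) and (W2) follow directly.

Put $Y=\sum_iu_is_i(\pi_i-R_i)$. The constraint gives $\langle u,X\rangle_\pi=\xi\,\mathbb E[\sigma Y\mid J]$. By Jensen's inequality, $\mathbb E\exp\langle u,X\rangle_\pi\le\mathbb E\cosh Y$. Given $s$, the summands of $Y$ are independent, centered and bounded by one. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives (W3). ∎

**Lemma 5.** *For a $b$-witness and any random element $\tau$,*

$$\mathbb E\big\|\mathbb E[X\mid\tau]\big\|_\pi^2\le4b\,I(\omega;\tau),$$

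*where $I$ denotes mutual information.*

*Proof.* Put $\widehat X=\mathbb E[X\mid\tau]$. The variational inequality for relative entropy and (W3) give

$$\langle u,\widehat X\rangle_\pi\le\mathrm{KL}(P_{\omega\mid\tau}\|P_\omega)+b\|u\|_\pi^2 .$$

Take $u=\widehat X/(2b)$ and average over $\tau$. ∎

### A.5 A BACKGROUND THAT CONTROLS ADAPTIVE QUERIES

Fix the audit of Theorem 2. Its *transcript* consists of its seed, the items it reads and their labels. Run it on independent labels with mean vector $\theta\in(-1,1)^N$. Let $P_\theta$ be the law of the transcript, and put $q_i(\theta)=P_\theta(R_i=1)$. Each $q_i$ is a polynomial, and $\sum_iq_i(\theta)\le B$. We use three standard facts.

- (F1) Given the transcript, an unread label $s_i$ still has mean $\theta_i$.
- (F2) $R_i$ is independent of $s_i$, since the seed and the other labels determine it.
- (F3) The chain rule and the $\chi^2$ bound for one label give
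$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\sum_iq_i(\theta)\frac{(\theta_i-\theta_i')^2}{1-\theta_i'^2}.$$

Fix $0<\beta\le1/16$, and let $\iota$ be the imaginary unit. For $x\in[-1,1]$, define

$$z(x)=\beta+(1-\beta)\big(\sqrt{1-x^2}+\iota x\big).$$

Direct calculation gives $|z(x)|\le1$, $z(0)=1$, $z(-x)=\overline{z(x)}$, and

$$1-\operatorname{Re}z(x)\le x^2,\qquad|1-z(x)|^2=\frac{1-\beta}\beta\big(1-|z(x)|^2\big).\tag{4}$$

A *background* is a vector $Z\in\mathbb C^N$ with all $|Z_i|\le1$. For a signal $x\in[-1,1]^N$, put

$$\theta_i(Z,x)=(1-\beta)\operatorname{Im}\big(Z_iz(x_i)\big).$$

The dependence on $x$ is nonlinear, but

$$\theta(Z,x)+\theta(\overline Z,x)=\theta(Z,x)-\theta(Z,-x)=2(1-\beta)^2\operatorname{Re}Z\circ x.\tag{5}$$

Define the cost

$$c(Z,x)=\beta^{-1}\sum_iq_i(\theta(Z,x))\big(\theta_i(Z,x)-\theta_i(Z,0)\big)^2 .$$

Since $1-\theta_i(Z,0)^2\ge\beta$, (F3) gives

$$\mathrm{KL}(P_{\theta(Z,x)}\|P_{\theta(Z,0)})\le c(Z,x).\tag{6}$$

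**Lemma 6.** *There are a random background $Z$ and weights $p_i\ge0$ with $\sum_ip_i\le3B/\beta^3$ such that:*

*(a) $Z$ and $\overline Z$ have the same law, and $\mathbb EZ_i=1-\beta$ for all $i$;*

*(b) $\mathbb E\,c(Z,x)\le\|x\|_p^2$ for every $x\in[-1,1]^N$;*

*(c) $\mathbb E\,q_i(\theta(Z,0))\le p_i$ for all $i$.*

*Proof.* It suffices to obtain (a) and (b) with $\sum_ip_i=2B/\beta^3$. Adding $\mathbb Eq_i(\theta(Z,0))$ to each $p_i$ then gives (c) and increases the sum by at most $B$.

Consider the pairs consisting of a law satisfying (a) and a weight vector with this sum. They form a convex set that is compact in the weak topology. For fixed $x$, both sides of (b) are continuous and affine on this set. By compactness, we need only satisfy (b) for finitely many $x$ at a time. By the minimax theorem, it is enough to satisfy it on average over any given finitely supported probability measure $\mu$.

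Let $\delta=\max_i\int x_i^2\,d\mu$, and put all of $p$ on a maximizing coordinate. We must find $Z$ satisfying (a) and

$$\int\mathbb E\,c(Z,x)\,d\mu(x)\le2\delta B/\beta^3.\tag{7}$$

If $\delta=0$, take $Z_i=1-\beta$. Otherwise put $\lambda=\beta/(2\delta)$, and let $\mu^-$ be the image of $\mu$ under $x\mapsto-x$. Let $x^1,x^2,\dots$ be the finitely many points, with multiplicity, of a Poisson process of intensity $\lambda(\mu+\mu^-)$. By (4),

$$\mathbb E\prod_nz(x_i^n)=\exp\Big(-2\lambda\int(1-\operatorname{Re}z(x_i))\,d\mu\Big)\in[1-\beta,1].$$

We may therefore choose constants $r_i\in(0,1]$ so that $Z_i=r_i\prod_nz(x_i^n)$ has mean $1-\beta$. The intensity is symmetric, so (a) holds.

The Mecke equation (Last & Penrose, 2017, Theorem 4.1) states that a Poisson process $\Xi$ of finite intensity $\nu$ satisfies

$$\int\mathbb Ef(\Xi,x)\,d\nu(x)=\mathbb E\sum_{x\in\Xi}f(\Xi-\delta_x,x)$$

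for every measurable $f\ge0$, where $\delta_x$ is a unit point mass. Let $Z^{(n)}$ be $Z$ with its $n$th factor omitted. Then $\theta(Z^{(n)},x^n)=\theta(Z,0)$ for every $n$. The Mecke equation and (4) yield

$$\begin{aligned}
\lambda\int\mathbb E\,c(Z,x)\,d\mu&\le\mathbb E\sum_nc(Z^{(n)},x^n)\\
&\le\beta^{-2}\,\mathbb E\sum_iq_i(\theta(Z,0))\sum_n\big(1-|z(x_i^n)|^2\big)\prod_{n'\ne n}|z(x_i^{n'})|^2 .
\end{aligned}$$

The inner sum is the probability that exactly one of several independent events occurs, where the events have probabilities $1-|z(x_i^n)|^2$. It is thus at most one. The right side is at most $B/\beta^2$, which proves (7). ∎

Fix $Z$ and $p$ from this lemma. For a parameter $\Lambda\ge1/\beta$, set $\pi_i=\min\{1,\Lambda p_i\}$. The *energy* of a witness is $h=\mathbb E\|X\|_p^2$. By (W2), $\mathbb E\|X\|_\pi^2=\Lambda h$, and $X$ vanishes wherever $p_i>\beta$.

### A.6 REDUCING THE ENERGY COSTS TWO UNITS OF RISK

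**Lemma 7.** *Given a $b$-witness of value $V$ and energy $h$, there is a $(b+\frac14)$-witness of value $V'$ and energy $h'$ with*

$$(1-\beta)^3V\le2\varepsilon+V',\qquad h'\le16bh/\Lambda .$$

*Proof.* Draw $Z$ independently of $\omega$. Put $Z^+=Z$, $Z^-=\overline Z$ and $\theta^\pm=\theta(Z^\pm,X)$. Given $(\omega,Z)$, draw two independent label vectors $s^\pm$ with independent coordinates and means $\theta^\pm$. Run the audit independently on each, with read indicators $R^\pm$.

Let $\tau$ consist of $Z$ and both transcripts. Write $\bar s$ and $\bar T$ for the averages of the two label vectors and of the two outputs. Keep $t$, and define

$$m=\mathbb E[\bar s\mid\tau],\qquad X'=\mathbb E[m\mid\omega]\in[-1,1]^N .$$

By (5),

$$\mathbb E[\bar s\mid\omega,Z]=(1-\beta)^2\operatorname{Re}Z\circ X.\tag{8}$$

*Value.* We have $\mathbb E\|A\bar s-\bar T\|_\infty\le\varepsilon$. Since $\bar T$ is a function of $\tau$, Jensen's inequality also gives $\mathbb E\|Am-\bar T\|_\infty\le\varepsilon$. By (8), Lemma 6(a) and (W1),

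$$(1-\beta)^3V=\mathbb E\langle t,\bar s\rangle\le2\varepsilon+\mathbb E\langle t,m\rangle=2\varepsilon+V'.$$

*Property (W3).* Apply Jensen's inequality, then Hoeffding's lemma given $(\omega,Z)$, and finally (W3) for $X$ given $Z$:

$$\begin{aligned}
\mathbb Ee^{\langle u,X'\rangle_\pi}\le\mathbb Ee^{\langle u,\bar s\rangle_\pi}
&\le e^{\sum_i\pi_i^2u_i^2/4}\;\mathbb Ee^{\langle(1-\beta)^2\operatorname{Re}Z\circ u,\,X\rangle_\pi}\\
&\le e^{(b+1/4)\|u\|_\pi^2}.
\end{aligned}$$

*Property (W2).* Let a hat denote conditional expectation given $\tau$. By (F1),

$$\mathbb E[s^\pm\mid\tau]=\widehat\theta^\pm+R^\pm\circ(s^\pm-\widehat\theta^\pm).$$

By (F2), $R^\pm\circ(s^\pm-\theta^\pm)$ has mean zero given $(\omega,Z)$. Therefore

$$X'=\mathbb E\Big[(1-\beta)^2\operatorname{Re}Z\circ\widehat X+\tfrac12\sum_\pm R^\pm\circ(\theta^\pm-\widehat\theta^\pm)\;\Big|\;\omega\Big].\tag{9}$$

If $\pi_i=1$, then $X_i$ is identically zero and $\theta_i^\pm$ is a function of $Z$. Hence $\widehat\theta_i^\pm=\theta_i^\pm$, and (9) gives $X_i'=0$.

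*Energy.* Mutual information is at most the average divergence from any fixed reference law. Take as reference the law of $\tau$ with $X$ replaced by zero. By (6) and Lemma 6,

$$I(\omega;\tau)\le\mathbb E\,c(Z,X)+\mathbb E\,c(\overline Z,X)\le2h .$$

Lemma 5 gives $\mathbb E\|\widehat X\|_\pi^2\le8bh$.

Next, $R_i^\pm$ and $\theta_i(Z^\pm,0)$ are functions of $\tau$, and a conditional mean minimizes conditional squared error. Since $\pi_i\le1$,

$$\mathbb E\|R^\pm\circ(\theta^\pm-\widehat\theta^\pm)\|_\pi^2\le\mathbb E\sum_iR_i^\pm\big(\theta_i^\pm-\theta_i(Z^\pm,0)\big)^2=\beta\,\mathbb E\,c(Z^\pm,X)\le h .$$

Jensen's inequality and the triangle inequality in (9) now give

$$\Lambda h'=\mathbb E\|X'\|_\pi^2\le(\sqrt{8b}+1)^2h\le16bh .\qquad∎$$

### A.7 A WEAK SIGNAL COSTS ONE UNIT OF RISK

**Lemma 8.** *If $x\in[-1,1]^N$ vanishes wherever $p_i>\beta$, then*

$$(1-5\beta)\|Ax\|_\infty\le\varepsilon\big(1+\sqrt2\,\|x\|_p/\beta\big).$$

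*Proof.* By scaling $x$ down, it suffices to prove $(1-5\beta)\|Ax\|_\infty\le\varepsilon$ when $\|x\|_p\le\beta/\sqrt2$. Fix a row $j$. Changing signs of coordinates preserves the hypotheses, so we may assume $A_{ji}x_i\ge0$ for all $i$. This can only increase $|(Ax)_j|$.

Let $\mathsf P_x$ be the joint law of $Z$ and of a transcript generated with means $\theta(Z,x)$. By (6), Lemma 6(b) and Pinsker's inequality, both $\mathsf P_x$ and $\mathsf P_{-x}$ are within $\beta/2$ of $\mathsf P_0$ in total variation. Let $\mathsf P_\wedge$ be the minimum of these three measures. Then $\mathsf P_0-\mathsf P_\wedge$ is nonnegative and has mass at most $\beta$. If $x_i\ne0$, Lemma 6(a) and (c) give

$$\int\operatorname{Re}Z_i\,(1-R_i)\,d\mathsf P_\wedge\ge(1-\beta)-p_i-\beta\ge1-3\beta.\tag{10}$$

Define a function of $Z$ and the transcript by

$$E_x=\sum_iA_{ji}\big(R_is_i+(1-R_i)\theta_i(Z,x)\big)-T_j .$$

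By (F1), it is the conditional mean of $(As)_j-T_j$ under $\mathsf P_x$. Thus $\int|E_x|\,d\mathsf P_\wedge\le\varepsilon$, and the same holds for $-x$. Using (5) and (10),

$$2\varepsilon\ge\int(E_x-E_{-x})\,d\mathsf P_\wedge\ge2(1-\beta)^2(1-3\beta)(Ax)_j\ge2(1-5\beta)(Ax)_j .\qquad∎$$

### A.8 PROOF OF THEOREM 2

Let $\ell\ge1$ be the minimum in (1), and choose

$$\beta=\frac\gamma{16(k+1)},\qquad\Lambda=\beta^{-1}(6\beta^{-7})^{1/\max\{k,1\}}\,\ell .$$

Then $\sum_i\pi_i\le3\Lambda B/\beta^3$. This gives (1), because $(k+1)^{1/\max\{k,1\}}\le2$.

Start with the witness of Lemma 4, and apply Lemma 7 exactly $k$ times. Denote the successive values and energies by $V_n$ and $h_n$. Each parameter $b$ is at most $1+k/4\le1/(16\beta)$, so $h_k\le h_0(\beta\Lambda)^{-k}$.

There are two bounds on the initial energy:

$$h_0\le\sum_ip_i\le\frac{3B}{\beta^3},\qquad h_0\le\frac{4\log(2M)}\Lambda .$$

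The second is Lemma 5 with $\tau=\omega$. If $\ell=B^{1/k}$, the first gives $h_k\le\beta^4/2$. If $\ell=(\log3M)^{1/(k+1)}$, the second gives

$$h_k\le4\beta\log(2M)\,(\beta\Lambda)^{-(k+1)}\le\beta^4/2 .$$

In either case, Lemma 8 and the Cauchy–Schwarz inequality yield

$$V_k\le\varepsilon\frac{1+\beta}{1-5\beta}\le\frac\varepsilon{1-6\beta}.$$

Iterating the value inequality of Lemma 7 gives $(1-\beta)^{3k}V_0\le2k\varepsilon+V_k$. Hence

$$V_0\le\frac{(2k+1)\varepsilon}{1-(3k+6)\beta}\le(1+\gamma)(2k+1)\varepsilon .$$

By Lemma 4, $V_0$ is the risk of the best linear estimator under $\pi$. ∎

### A.9 PROOF OF COROLLARY 3

In (i), (ii) and (iv), we fix $\gamma$ first and then let it tend to zero.

(i) Put $k=\lceil1/\alpha\rceil$, so that $\alpha>1/k$ and $\alpha(k-1)<1$. Theorem 2 bounds the limit superior by $2k+1$. Since $(1+\alpha)(k-1)<k$, we can choose $\nu$ with $\nu k>1+\alpha$ and $\nu(k-1)<1$. For $Q=\lceil B^\nu\rceil$ and large $B$, we have $FQ^{k-1}\le B$ and $Q^k/F\ge B^{1+\alpha}$. Theorem 1 gives the matching limit inferior.

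(ii) Use $k=1$ in both theorems. With $C$ as in Theorem 1, take $c_0=1/(2C)$ and $Q=\lceil B\exp(B^{c_0})\rceil$. For large $B$, we have $F\le B$ and $Q/F\ge\exp(B^{c_0})$.

(iii) For the upper bound, use Theorem 2 with $\gamma=1$ and $k=\lceil\log B/((a-4)\log\log B)\rceil$. Then $B^{1/k}\le\log^{a-4}B$, and $C(k+1)^4\le\log^4B$ for large $B$.

For the lower bound, take $\gamma=1/2$. Whenever $k\le\log B$, $Q\le B$ and $B$ is large, we have $F\le F_0:=\log^{c_1}B$ for an absolute constant $c_1$. Set

$$a'=a+2c_1+1,\qquad k-1=\Big\lfloor\frac{\log B}{a'\log\log B}\Big\rfloor,\qquad Q=\big\lfloor(B/F_0)^{1/(k-1)}\big\rfloor .$$

For large $B$, we have $Q\ge\frac12\log^{a'}B\ge2k$, and hence $B/(2F_0)\le Q^{k-1}\le B/F_0$. It follows that $FQ^{k-1}\le B$ and $Q^k/F\ge B\log^aB$. Theorem 1 gives $\Gamma(B,B\log^aB)\ge k$.

(iv) Take the library of Theorem 1 and $B=FQ^{k-1}$. Then $B(\log3M)^\alpha\le F^{1+\alpha}Q^{k-1+k\alpha}$. Since $k\alpha<1$, this is $o(Q^k/F)$ as $Q\to\infty$. ∎
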